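\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\begin{document}
\title{\bf The best exponent for weighted mixed $\ell_2/\ell_p$ minimization with a given support estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: We ask whether lowering $p$ improves weighted mixed $\ell_2/\ell_p$ minimization once the block support estimate is fixed. We determine the sharp recovery threshold for the restricted isometry constant adapted to the estimate, for every $0<p\leq 1$, every choice of weights and any number of disjoint estimates. For a single estimate of accuracy below $1/3$, the threshold at twice the sparsity is not monotone in $p$. It is largest at $p=2/3$, where it equals $3/5$, and it falls to $1/2$ as $p\to0$. For an individual matrix, lowering $p$ never hurts if the accuracy is at least $1/2$. Below that accuracy, the exponents for which some weight succeeds can form any finite union of open intervals. We also find the largest fraction of the sparsity that can be lost by lowering $p$. It is $1/9$ from $p=1$ to $p=1/2$.\\
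{\bf Keywords}: Compressive sensing; Prior support information; Block sparsity in levels; Non-convex minimization; Sharp restricted isometry bound.

\section{Introduction}
Compressive sensing \cite{crt,d} reconstructs a sparse signal $x\in\mathbb{R}^N$ from data $y=Ax+e\in\mathbb{R}^m$ with $\nm{e}_2\leq\varepsilon$. In the block sparse model \cite{em}, $N=nd$, the signal is divided into blocks $x[1],\dots,x[n]$ of length $d$, and only $k$ of them are nonzero. We write $x_T$ for the vector that agrees with $x$ on the blocks in $T$ and vanishes on the others.

Suppose that we hold an estimate $\tilde T$ of the block support, as in \cite{fmsy,gmy,ms}. It has $\rho k$ elements, of which $\alpha\rho k$ are correct, and we call $\alpha$ its accuracy. Zhou and Yu \cite{zy} analyzed the program
\begin{align}
\min_z\ \omega\sum_{i\in\tilde T}\nm{z[i]}_2^p+\sum_{i\notin\tilde T}\nm{z[i]}_2^p\quad\text{subject to}\quad\nm{y-Az}_2\leq\varepsilon, \label{two}
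\end{align}
where $0<p\leq1$, through a restricted isometry property (RIP) and a null space property (NSP). Both their sufficient condition and their experiments favour small $p$. Without prior information this preference is justified by a theorem of Gribonval and Nielsen \cite{gn}: if one exponent recovers all $k$-sparse vectors, so does every smaller one.

However, the isometry constant in \cite{zy} itself changes with $p$, so the conditions for different exponents cannot be compared directly. Moreover, it controls all supports of a given size, including those that $\tilde T$ has ruled out. We therefore ask: \emph{for one given estimate, and for the signals compatible with it, is a smaller $p$ better? If not, which $p$ and $\omega$ are best?}

It costs nothing to allow several estimates. Partition $\{1,\dots,n\}$ into levels $G_1,\dots,G_L$ of sizes $n_1,\dots,n_L$. Following \cite{ahpr}, a signal is \emph{$\bk$-sparse}, where $\bk=(k_1,\dots,k_L)$ and $1\leq k_l\leq n_l$, if it has at most $k_l$ nonzero blocks in each $G_l$. A set $T$ is \emph{admissible} if $|T\cap G_l|=k_l$ for all $l$. For weights $w_l\geq0$, not all zero, we study the global minimizers of
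\begin{align}
\min_z\ F(z):=\sum_{l=1}^L w_l\sum_{i\in G_l}\nm{z[i]}_2^p\quad\text{subject to}\quad\nm{y-Az}_2\leq\varepsilon. \label{min}
\end{align}
Problem (\ref{two}) is the case $L=2$, $G_1=\tilde T$, $w=(\omega,1)$, $k_1=\alpha\rho k$ and $k_2=k-k_1$. Thus $\alpha=k_1/n_1$. We permit $\omega>1$.

For $L=1$, the sharp bound on the isometry constant of order $2k$ is known from the examples of Davies and Gribonval \cite{dg} and the guarantees of Cai and Zhang \cite{cz} and Zhang and Li \cite{zl}. It rises from $1/\sqrt2$ to $1$ as $p$ decreases from $1$ to $0$. Block and weighted extensions such as \cite{cg,gcn,hlhw} use constants taken over all supports of a given size. The RIP in levels was introduced by Bastounis and Hansen \cite{bh}. For $p=1$ and $w_l=k_l^{-1/2}$, Traonmilin and Gribonval \cite{tg} proved that a constant of order $2\bk$ below $1/\sqrt{L+2}$ is sufficient. For $p=1$ and two levels, the weights were optimized in \cite{tgv} against a necessary condition coming from one-dimensional kernels. We know of no sharp bound in levels for $p<1$. Wang, Xu and Tang \cite{wxt} showed that $\ell_1$ can outperform $\ell_p$ for one fixed support and sign pattern, but there the decoder has no weight to tune.

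Our contributions are as follows. First, we find the sharp RIP threshold for (\ref{min}) for all exponents, weights and level sizes. Second, we optimize it. At order $2\bk$ and for large enough levels, the best exponent is $2/3$ when $L=2$ and $1$ when $L\geq3$. In the convex case this also raises the two-level bound of \cite{tg} from $1/2$ to the optimal $1/\sqrt3$. Third, we show that monotonicity in $p$ for a fixed matrix holds when $\alpha\geq1/2$ and can fail in an essentially arbitrary way when $\alpha<1/2$. Finally, we prove the sharp substitute for the Gribonval--Nielsen theorem.

These four results occupy Sections 2 to 5, and Section 6 concludes.

\section{Block RIP in Levels}
We use a constant that does not depend on $p$.

\begin{definition}[\cite{bh,tg}]
For a vector $\bs$ of positive integers, $\delta_{\bs}$ is the least $\delta\geq0$ such that
$$(1-\delta)\nm{z}_2^2\leq\nm{Az}_2^2\leq(1+\delta)\nm{z}_2^2$$
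for every $z$ with at most $s_l$ nonzero blocks in each $G_l$.
\end{definition}

This constant reflects the value of the estimate. By the union bound of \cite{bcdh}, a normalized Gaussian matrix has small $\delta_{2\bk}$ once $m$ is a large multiple of $\sum_l k_l(d+\ln(en_l/k_l))$.

Fix integers $s_l\geq k_l$. A \emph{profile} is a family of real triples $(a_l,b_l,r_l)$, $1\leq l\leq L$, with
\begin{align}
a_l\geq b_l\geq0,\qquad 0\leq r_l\leq n_l-k_l,\qquad \sum_l w_lr_lb_l^p\leq\sum_l w_lk_la_l^p. \label{profile}
\end{align}
It describes a vector with $k_l$ blocks of norm $a_l$ and $r_l$ blocks of norm $b_l$ in level $l$. Define
\begin{align}
\lambda(p,w)=\inf\frac{\sum_l\left[k_la_l^2+(s_l-k_l)b_l^2\right]}{\sum_l\left[k_la_l^2+r_lb_l^2\right]},\qquad
\delta(p,w)=\frac{\lambda(p,w)}{2-\lambda(p,w)}, \label{lambda}
\end{align}
where the infimum is over profiles with some $a_l>0$. We have $\min_lk_l/n_l\leq\lambda(p,w)\leq1$. The value is unchanged if all $k_l,s_l,n_l$ are multiplied by a common factor. Let $\one=(1,\dots,1)$.

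\begin{theorem}
Let $0<p\leq1$ and $d\geq1$.

{\rm(a)} Suppose that $\delta_{\bs+\one}<\delta(p,w)$. If $\nm{y-Ax}_2\leq\varepsilon$ and $T$ is admissible, then every solution $x^\sharp$ of (\ref{min}) satisfies
\begin{align}
\nm{x^\sharp-x}_2\leq C_1\left(\frac{F(x_{T^c})}{\max_l w_lk_l^{1-p/2}}\right)^{1/p}+C_2\varepsilon, \label{error}
\end{align}
where $C_1,C_2$ depend only on $p$, $\delta_{\bs+\one}$ and $\delta(p,w)$.

{\rm(b)} Let $\delta'>\delta(p,w)$. For every large integer $M$ there is a matrix, with levels of sizes $Mn_l$ and with $\delta_{M\bs+\one}<\delta'$, for which some $M\bk$-sparse $x$ is not the unique solution of (\ref{min}) with $y=Ax$ and $\varepsilon=0$.
\end{theorem}

\head{Remark 1.} Throughout, ``sharp'' is meant in the sense of (b). The extra block per level in (a) does not affect the limit. Indeed, if all $s_l>k_l$, then replacing $\bs$ by $\bs-\one$ multiplies the numerator in (\ref{lambda}) by at least $1-1/\min_lk_l$.

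\head{Remark 2.} The proof of (a) compares two random sparse vectors built from the error, an idea that comes from \cite{cz,zl}. We draw them by the pairwise rounding of \cite{dt,s}, and we let each level decide separately which blocks are random. The matrices in (b) have the form used in \cite{dg}.

\head{Proof.} (a) Write $\delta=\delta_{\bs+\one}$, $\lambda=\lambda(p,w)$ and $\beta=\lambda(1-p/2)$. The hypothesis says that
$$c_0:=\tfrac12\left(\sqrt{1-\delta}-\sqrt{(1+\delta)(1-\lambda)}\right)>0.$$
The main task is to prove that
\begin{align}
F(h_{T^c})\leq F(h_T)\quad\Longrightarrow\quad\nm{Ah}_2\geq c_0\nm{h}_2. \label{cone}
\end{align}
Fix such an $h$ and put $f_i=\nm{h[i]}_2$.

\emph{Step 1: thresholds.} In each level we choose a threshold $b_l\geq0$ and divide the nonzero blocks into \emph{kept} blocks, with $f_i\geq b_l$, and \emph{sampled} blocks, with $f_i\leq b_l$. We set $\mu_i=1$ for a kept block, $\mu_i=\beta f_i/b_l$ for a sampled block and $\mu_i=0$ for a zero block. The choice will satisfy
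\begin{align}
\sum_{i\in G_l}\mu_i\leq s_l+1,\qquad b_l^2\sum_{i\in G_l}\mu_i\geq b_l^2s_l. \label{budget}
\end{align}
If the level has at most $s_l$ nonzero blocks, keep them all and take $b_l=0$. Otherwise start with all of them sampled, lower $b_l$ from $+\infty$, and change blocks to kept, one at a time, as $b_l$ reaches their norms. The sum of the $\mu_i$ increases from $0$ to the number of nonzero blocks, and its only jumps have size $1-\beta<1$. Stopping when it first reaches or passes $s_l$ gives (\ref{budget}).

\emph{Step 2: sampling.} Let $D$ and $J$ be the sets of all kept and all sampled blocks. We round $(\mu_i)_{i\in J}$ to a random $\xi\in\{0,1\}^J$. While a level contains two fractional coordinates, move them by opposite amounts until one is an integer, choosing between the two directions so that the move has mean zero. If a single fractional coordinate remains in a level, round it without bias. This is a finite martingale. Each step changes at most two coordinates, and in each level the final sum is at most the ceiling of the initial sum.

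Let $\hat h=\sum_{i\in J}(\xi_i/\mu_i)h_{\{i\}}$ and $\zeta=\hat h-h_J$, so that $\E\zeta=0$. By (\ref{budget}), the vectors
$$u=h_D+\beta\hat h,\qquad v=(1-\lambda)h_D+(\beta-\lambda)\hat h$$
are always $(\bs+\one)$-sparse. The quadratic form $\Psi(z)=(1+\delta)\nm{z}_2^2-\nm{Az}_2^2$ is nonnegative on such vectors. In particular it is nonnegative on the martingale increments of $\zeta$, which occupy at most two blocks. Cross terms between distinct increments have mean zero, so $\E\Psi(\zeta)\geq0$. Now
$$u-\lambda h=\E v+\beta\zeta,\qquad v=\E v+(\beta-\lambda)\zeta,\qquad|\beta-\lambda|=\lambda p/2\leq\beta.$$
Consequently
\begin{align}
\E\Psi(u-\lambda h)=\Psi(\E v)+\beta^2\E\Psi(\zeta)\geq\Psi(\E v)+(\beta-\lambda)^2\E\Psi(\zeta)=\E\Psi(v)\geq0. \label{upper}
\end{align}
Thus $u-\lambda h$ obeys the upper isometry bound on average, although it need not be sparse.

\emph{Step 3: reduction to a profile.} We claim that
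\begin{align}
Q:=\E\nm{u}_2^2-2\langle\E u,h\rangle+\lambda\nm{h}_2^2\leq0. \label{Q}
\end{align}
Let $Q_i$ be the contribution of a block $i\in G_l$ to $Q$, and put $\phi_i=Q_i+b_l^2\mu_i$. A zero block has $\phi_i=0$, and a kept block has $\phi_i=b_l^2-(1-\lambda)f_i^2$. A sampled block has
\begin{align}
\phi_i=\Big(\frac{\beta^2}{\mu_i}-2\beta+\lambda\Big)f_i^2+b_l^2\mu_i
=\lambda\left[(2-p)b_lf_i-(1-p)f_i^2\right]\leq\lambda b_l^{2-p}f_i^p, \label{tangent}
\end{align}
because the convex function $z^{p-1}$ lies above its tangent $2-p-(1-p)z$ for all $z>0$. It follows that every block satisfies both
\begin{align}
\phi_i\leq b_l^2-(1-\lambda)\max(f_i,b_l)^2\qquad\text{and}\qquad\phi_i\leq\lambda b_l^{2-p}\min(f_i,b_l)^p. \label{both}
\end{align}
Define $a_l\geq0$ and $r_l$ by
$$k_la_l^2=\sum_{i\in G_l\cap T}\max(f_i,b_l)^2,\qquad r_l=\sum_{i\in G_l\setminus T}\min(f_i/b_l,1)^p,$$
with $r_l=0$ if $b_l=0$. Then $a_l\geq b_l$ and $r_l\leq n_l-k_l$. Also $r_lb_l^p\leq\sum_{G_l\setminus T}f_i^p$, and H\"older's inequality gives $\sum_{G_l\cap T}f_i^p\leq k_la_l^p$. Since $F(h_{T^c})\leq F(h_T)$, these numbers form a profile. We apply the first bound of (\ref{both}) on $T$ and the second off $T$. Together with (\ref{budget}), this gives
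\begin{align}
Q\leq\sum_l\Big(\sum_{i\in G_l}\phi_i-s_lb_l^2\Big)\leq\lambda\sum_l\left[k_la_l^2+r_lb_l^2\right]-\sum_l\left[k_la_l^2+(s_l-k_l)b_l^2\right]. \label{reduce}
\end{align}
The right side is nonpositive by (\ref{lambda}), and it is zero if all $a_l$ vanish. This proves (\ref{Q}).

\emph{Step 4: proof of (\ref{cone}).} Write $\nm{z}_*=(\E\nm{z}_2^2)^{1/2}$. We have $\nm{u-\lambda h}_*^2-(1-\lambda)\nm{u}_*^2=\lambda Q\leq0$. In particular $\lambda\nm{h}_2\leq2\nm{u}_*$. By the lower isometry bound and (\ref{upper}),
$$\sqrt{1-\delta}\,\nm{u}_*\leq\nm{A(u-\lambda h)}_*+\lambda\nm{Ah}_2\leq\sqrt{(1+\delta)(1-\lambda)}\,\nm{u}_*+\lambda\nm{Ah}_2.$$
Hence $\lambda\nm{Ah}_2\geq2c_0\nm{u}_*\geq c_0\lambda\nm{h}_2$.

\emph{Step 5: the error bound.} Now let $h=x^\sharp-x$. Then $\nm{Ah}_2\leq2\varepsilon$. Since $F$ is subadditive and $F(x^\sharp)\leq F(x)$, we have $F(h_{T^c})\leq F(h_T)+2F(x_{T^c})$. Choose $l$ maximizing $w_lk_l^{1-p/2}$ and put $\eta=2F(x_{T^c})/(w_lk_l)$. Stretch each block of $h$ in $G_l\cap T$ from its norm $f$ to the norm $(f^p+\eta)^{1/p}$, in any direction if $f=0$. The resulting vector $h'$ satisfies the premise of (\ref{cone}), and $h'-h$ is $\bk$-sparse.

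There is $C=C(p,c_0)$ such that $(f^p+\eta)^{1/p}-f\leq c_0f/3+C\eta^{1/p}$ for all $f,\eta\geq0$. Indeed, the first term suffices when $\eta/f^p$ is small, and the second suffices otherwise. Therefore
$$c_0\nm{h}_2\leq c_0\nm{h'}_2\leq2\varepsilon+\sqrt2\,\nm{h'-h}_2\leq2\varepsilon+\tfrac12c_0\nm{h}_2+C\sqrt{2k_l}\,\eta^{1/p},$$
which gives (\ref{error}).

(b) Take a profile whose ratio in (\ref{lambda}) is close to $\lambda(p,w)$. Let $h$ have, in level $l$, $Mk_l$ blocks of norm $a_l$ and $\lfloor Mr_l\rfloor$ further blocks of norm $b_l$, the rest being zero. Let $T$ consist of the blocks of the first kind. Let $\lambda'$ be the largest fraction of $\nm{h}_2^2$ carried by a set with at most $Ms_l+1$ blocks in each level. As $M\to\infty$, $\lambda'$ is at most the ratio of the profile plus $o(1)$. Define
$$A=\sqrt{\frac{2}{2-\lambda'}}\left(I-\frac{hh^{\top}}{\nm{h}_2^2}\right).$$
Every $(M\bs+\one)$-sparse $z$ satisfies $\langle z,h\rangle^2\leq\lambda'\nm{z}_2^2\nm{h}_2^2$. So $\delta_{M\bs+\one}\leq\lambda'/(2-\lambda')<\delta'$ for large $M$. Finally $Ah_T=A(-h_{T^c})$ and $F(-h_{T^c})\leq F(h_T)$, so $x=h_T$ is not the unique solution. \hfill$\square$

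\section{The Best Weight and Exponent}
We now optimize the threshold. Let $L\geq2$ and $\bs=t\bk$, where $t>1$ and all $tk_l$ are integers. Put
$$R_p(a,c)=\frac{t-1+a^2+(L-1)c^2}{a^p+a^2+(L-1)(c^p+c^2)},\qquad
\lambda_*(p)=\min_{a\geq1,\,c\geq0}R_p(a,c),\qquad\delta_*(p)=\frac{\lambda_*(p)}{2-\lambda_*(p)},$$
and define
$$w_l^*=k_l^{p/2-1},\qquad p_*=\frac{2(L+1-t)}{L-1+t}.$$

\begin{theorem}
Let $0<p\leq1$. The function $R_p$ has a unique minimizer $(a,c)$, and the following hold.

{\rm(a)} $\delta(p,w^*)\geq\delta_*(p)$. If $p\geq p_*$, the extra block is not needed: $\delta_{t\bk}<\delta_*(p)$ implies (\ref{error}) for the weights $w^*$, with constants depending on $p$, $\delta_{t\bk}$ and $\delta_*(p)$.

{\rm(b)} If $n_l/k_l>1+a^p+(L-1)c^p$ for all $l$, then $\delta(p,w)\leq\delta_*(p)$ for every $w$. Equality holds exactly when $w$ is proportional to $w^*$.

{\rm(c)} On $(0,1]$, the function $\delta_*$ is strictly increasing for $p\leq p_*$ and strictly decreasing for $p\geq p_*$.

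{\rm(d)} If $t=2$, then $p_*=2(L-1)/(L+1)$ and
$$\frac1{\delta_*(p)}=\begin{cases}1+p^{p/2}\left[(L-1)(1-p/2)\right]^{1-p/2},&p\leq p_*,\\[2pt]
1+p\tau^{p-2},\ \text{ where }L(2-p)\tau^p=2+p\tau^{p-2},\ \tau>0,&p\geq p_*.\end{cases}$$
\end{theorem}

\head{Remark 3.} The order $2\bk$ is the natural one, since it describes differences of two signals in the model. The table gives the resulting thresholds, with the known values for one level \cite{dg,zl} in the first row.
\begin{center}
\begin{tabular}{c|cccc}
 &$p\to0$&$p=1/2$&$p=2/3$&$p=1$\\ \hline
$L=1$&$\mathbf{1}$&$0.858$&$0.808$&$0.707$\\
$L=2$&$0.500$&$0.596$&$\mathbf{0.600}$&$0.577$\\
$L=3$&$0.333$&$0.467$&$0.486$&$\mathbf{0.500}$
\end{tabular}
\end{center}
For many levels $\delta_*(p)$ is of order $L^{p/2-1}$, so the advantage of the convex program grows without bound. By (c), the threshold is decreasing on all of $(0,1]$ exactly when $t\geq L+1$.

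\head{Remark 4.} For $p=1$, $w^*$ is the weight used in \cite{tg}, and its dependence on $p$ is that of the weighted quasi-norms in \cite{rw}. The sufficient bound $1/\sqrt{L+2}$ of \cite{tg} improves to $1/\sqrt3$ for $L=2$ and to $1/2$ for $L=3$. For $L\geq4$ the sharp value, at order $2\bk+\one$, is $1/(1+\sqrt{(L-1)/2})$.

\head{Proof.} The function $R_p$ is positive, tends to $1$ at infinity and is below $1$ for large $a$. So its minimum is attained and lies in $(0,1)$. Put $B=1/\lambda_*-1$ and $g(z)=z^p-Bz^2$. The definition of $\lambda_*$ is equivalent to
\begin{align}
\max_{a\geq1}g(a)+(L-1)\max_{c\geq0}g(c)-(t-1)(1+B)=0, \label{B}
\end{align}
and the minimizers of $R_p$ are the maximizers here. The function $g$ increases up to the point $\tau$ given by $B=\frac p2\tau^{p-2}$ and then decreases, with $g(\tau)=(1-p/2)\tau^p$. So the unique minimizer is $(a,c)=(\max(1,\tau),\tau)$. As a function of $B$, the left side of (\ref{B}) is strictly decreasing, and at $B=p/2$ it equals $(L-1+t)(p_*-p)/2$. Hence
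\begin{align}
\tau-1\ \text{ has the same sign as }\ p-p_*. \label{sign}
\end{align}

In (\ref{profile}) and (\ref{lambda}), use $\sqrt{k_l}\,a_l$, $\sqrt{k_l}\,b_l$ and $r_l/k_l$ as new variables, with the same names. Let $\kappa_l=w_l/w_l^*$. The ratio becomes
\begin{align}
\frac{\sum_l[a_l^2+(t-1)b_l^2]}{\sum_l[a_l^2+r_lb_l^2]},\quad\text{with}\quad
a_l\geq b_l\geq0,\quad 0\leq r_l\leq\frac{n_l}{k_l}-1,\quad\sum_l\kappa_lr_lb_l^p\leq\sum_l\kappa_la_l^p. \label{scaled}
\end{align}

(a) Here all $\kappa_l=1$. If all $b_l$ vanish, the ratio is $1$. Otherwise scale so that $\max_lb_l=1$. Then $\sum_lr_lb_l^2\leq\sum_lr_lb_l^p\leq\sum_la_l^p$, and so
\begin{align}
\sum_l[a_l^2+r_lb_l^2]-(1+B)\sum_l[a_l^2+(t-1)b_l^2]\leq\sum_lg(a_l)-(t-1)(1+B). \label{compare}
\end{align}
Some $a_l$ is at least $1$, so the right side is nonpositive by (\ref{B}). Thus $\lambda(p,w^*)\geq\lambda_*$.

Let $p\geq p_*$. By (\ref{sign}) the two maxima in (\ref{B}) agree. So the left side of (\ref{compare}) is nonpositive even without the constraints $a_l\geq b_l$ and $r_l\leq n_l/k_l-1$. We rerun the proof of Theorem 1(a), in its original variables, with $\lambda=\lambda_*$, $\delta=\delta_{\bs}$ and a different Step 1.

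Keep all blocks of $T$. If $G_l\setminus T$ contains at most $s_l-k_l$ nonzero blocks, keep them and put $b_l=0$. Otherwise choose $b_l>0$, by continuity, so that
$$\sum_{i\in G_l\setminus T}\min(1,\beta f_i/b_l)=s_l-k_l.$$
Keep the blocks with $\beta f_i>b_l$ and sample the other nonzero blocks with $\mu_i=\beta f_i/b_l$. Now $u$ and $v$ are $\bs$-sparse, and $s_l\geq2$, so Step 2 applies.

Every block outside $T$ satisfies $\phi_i\leq\lambda b_l^{2-p}f_i^p$. For sampled blocks this is (\ref{tangent}), and for kept blocks it follows from $f_i\geq b_l$. On $T$ we have $Q_i=-(1-\lambda)f_i^2$. So $Q$ is at most the right side of (\ref{reduce}), now with $k_la_l^2=\sum_{G_l\cap T}f_i^2$ and $r_l=\sum_{G_l\setminus T}(f_i/b_l)^p$, or $r_l=0$ if $b_l=0$. These numbers satisfy the last constraint in (\ref{profile}). Hence $Q\leq0$, and Steps 4 and 5 are unchanged.

(b) Let $j$ minimize $\kappa_j$. For any $a\geq1$ and $c\geq0$, take
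\begin{align}
(a_j,b_j,r_j)=\big(a,\,1,\,a^p+(L-1)c^p\big),\qquad(a_l,b_l,r_l)=(c,0,0)\quad(l\neq j). \label{extremal}
\end{align}
Inserting this in (\ref{scaled}) shows that
\begin{align}
\lambda(p,w)\leq R_p(a,c)\quad\text{whenever}\quad\min_ln_l/k_l\geq1+a^p+(L-1)c^p. \label{room}
\end{align}
Apply this to the minimizer. If the $\kappa_l$ are not all equal, then, since $c>0$, the last constraint in (\ref{scaled}) is strict. We can then increase $r_j$ slightly, which lowers the ratio. If they are all equal, (a) gives equality.

(c) Suppose that $p'<p\leq p_*$ or $p_*\leq p<p'$, and let $(a,c)$ minimize $R_p$. By (\ref{sign}), $a=1\geq c>0$ in the first case and $a=c\geq1$ in the second. In both cases
$$\lambda_*(p')\leq R_{p'}(a,c)\leq R_p(a,c)=\lambda_*(p).$$
If $p\neq p_*$, then $c\neq1$ and the second inequality is strict. If $p=p_*$, the first is strict, because $(1,1)$ does not minimize $R_{p'}$.

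(d) We have $1/\delta_*=1+2B=1+p\tau^{p-2}$. For $t=2$, equation (\ref{B}) reads $p=(L-1)(1-p/2)\tau^2$ if $\tau\leq1$, and $L(2-p)\tau^p=2+p\tau^{p-2}$ if $\tau\geq1$. \hfill$\square$

\begin{cor}
Consider problem (\ref{two}) with $\bs=2\bk$, $\alpha<1/3$ and $n_2>3k_2$. Over all $0<p\leq1$ and $\omega\geq0$, the sharp threshold has maximum $3/5$. It is attained only at
$$p=\frac23,\qquad\omega=\left(\frac{1-\alpha\rho}{\alpha\rho}\right)^{2/3}.$$
For this pair, $\delta_{(2k_1,2k_2)}<3/5$ implies (\ref{error}).
\end{cor}

\head{Proof.} For $p\leq2/3$ the minimizer has $1+a^p+c^p\leq3$, so all parts of Theorem 2 apply, and $\delta_*(2/3)=3/5$. For $p>2/3$, the function $a\mapsto R_p(a,a)$ has value $3/4$ and derivative $(2-3p)/8<0$ at $a=1$. Taking $a$ slightly above $1$ in (\ref{room}) gives $\lambda(p,w)<3/4$, that is, $\delta(p,w)<3/5$. \hfill$\square$

\head{Remark 5.} For $\rho=3$ and $\alpha=0.3$, the best weight is $9^{-2/3}\approx0.23$. Intermediate weights often performed best in the experiments of \cite{zy}, although the sufficient condition there is monotone in $\omega$. The situation is different for $\alpha\geq1/2$. Then $r_1\leq s_1-k_1$, so the first level adds at least as much to the numerator of (\ref{lambda}) as to its denominator. Hence $\omega=0$ attains the one-level threshold of $G_2$, which no weight can exceed and which is nonincreasing in $p$.

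\head{Remark 6.} Choosing the weights after seeing the matrix does not help. If $n_l/k_l\geq L+a^p+(L-1)c^p$ for all $l$, the $L$ profiles (\ref{extremal}), $j=1,\dots,L$, can be realized on disjoint sets of blocks. Project out all $L$ vectors in the proof of Theorem 1(b). The isometry bound is unchanged, because the Cauchy--Schwarz estimates add over disjoint supports, and every $w$ fails on one of the vectors. For instance, when $L=t=2$ we have $\delta_*(0.01)\approx0.507$. So there is a matrix with $\delta_{2\bk}<0.51$ for which $p=1$ gives robust recovery while $p=0.01$ fails for every $\omega$.

\section{Weighted Block $p$-NSP for a Given Estimate}
We turn from classes of matrices to a single matrix, and take $\varepsilon=0$.

\begin{definition}
The matrix $A$ satisfies $\mathrm{NSP}(p,w,\bk)$ if $F(h_T)<F(h_{T^c})$ for every nonzero $h\in\ker A$ and every admissible $T$. We write $\mathcal P(A)$ for the set of $p\in(0,1]$ such that this holds for some $w$.
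\end{definition}

For $L=2$ this is the strict form of the nonuniform inequality in \cite[Definition 2]{zy}, imposed for one $\tilde T$ and all compatible $T$. It holds if and only if (\ref{min}) recovers every $\bk$-sparse signal uniquely. Sufficiency follows from the subadditivity of $F$, and necessity from comparing $h_T$ with $-h_{T^c}$.

\begin{theorem}
Let $L=2$ and $d\geq1$.

{\rm(a)} Let $\alpha\geq1/2$, that is, $n_1\leq2k_1$. If $q\in\mathcal P(A)$, then $(0,q]\subset\mathcal P(A)$.

{\rm(b)} Let $U$ be any finite union of relatively open intervals of $(0,1]$. There is an integer $K$ such that, whenever $k_l\geq K$ and $n_l\geq2k_l+2K$ for $l=1,2$, some matrix $A$ has $\mathcal P(A)=U$.
\end{theorem}

\head{Remark 7.} Part (b) covers every fixed $\alpha<1/2$ once $k_1$, $k_2$ and $n_2-2k_2$ are large. So $\alpha=1/2$ is the exact boundary for monotonicity. Below it, success and failure can alternate any number of times as $p$ decreases, even if $\omega$ is tuned afresh for each $p$.

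\head{Proof.} Let $\Delta_l^p(h)$ be the sum of the $k_l$ largest numbers $\nm{h[i]}_2^p$, $i\in G_l$, minus the sum of the others. Then $\mathrm{NSP}(p,w,\bk)$ says that $\sum_lw_l\Delta_l^p(h)<0$ for all nonzero $h\in\ker A$.

(a) Since $n_1\leq2k_1$, we always have $\Delta_1^q(h)\geq0$. So $\Delta_2^q(h)<0$ for every nonzero $h\in\ker A$. We now argue as in \cite{gn}. The $k_2$-th largest block norm in $G_2$ is positive, and we scale it to $1$. Replacing $q$ by $p\leq q$ does not increase the $k_2$ largest terms and does not decrease the others. Hence $\Delta_2^p(h)<0$, and $w=(0,1)$ works for $p$.

(b) Let $p_1,\dots,p_\nu$ be the boundary points of $U$ relative to $(0,1]$. The function $2-2^{p/p_j}$ vanishes only at $p_j$ and changes sign there. So we can choose a sign and exponents $e_j\in\{1,2\}$ such that
$$\Phi(p)=\pm\prod_{j=1}^\nu\left(2-2^{p/p_j}\right)^{e_j}$$
is negative at $p\in(0,1]$ exactly when $p\in U$. Each factor equals $1^p+1^p-(2^{1/p_j})^p$. Expanding and padding with zeros gives
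$$\Phi(p)=\sum_{i=1}^KX_i^p-\sum_{i=1}^KY_i^p$$
for some $K$ and some $X_i,Y_i\geq0$ independent of $p$. Fix $H>\max_iY_i$.

Let $h^{(1)}$ have $2k_1$ blocks of norm $H$ and blocks of norms $Y_1,\dots,Y_K$ in $G_1$, and blocks of norms $X_1,\dots,X_K$ in $G_2$. Then
$$\Delta_1^p(h^{(1)})=-\sum_iY_i^p,\qquad\Delta_2^p(h^{(1)})=\sum_iX_i^p.$$
Define $h^{(2)}$ in the same way with the levels exchanged, on a disjoint set of blocks. There is room for both by the assumption on $n_l$. Let $A$ have kernel $\mathrm{span}\{h^{(1)},h^{(2)}\}$.

Suppose that $p\notin U$. Given $w$, choose $j$ with the smaller weight. Then $\sum_lw_l\Delta_l^p(h^{(j)})\geq w_j\Phi(p)\geq0$, so $p\notin\mathcal P(A)$. Suppose that $p\in U$, and take $w=(1,1)$. Since the supports are disjoint, every nonzero $h=c_1h^{(1)}+c_2h^{(2)}$ and every admissible $T$ satisfy
$$F(h_T)-F(h_{T^c})=\sum_j|c_j|^p\left[F(h^{(j)}_T)-F(h^{(j)}_{T^c})\right]\leq(|c_1|^p+|c_2|^p)\,\Phi(p)<0.$$
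So $p\in\mathcal P(A)$. \hfill$\square$

\section{From Exponent $q$ to Exponent $p$}
Monotonicity can be restored by changing the weights and giving up part of the sparsity. For $0<p<q\leq1$, put
$$\gamma=\frac pq,\qquad\psi=\max_{z\geq0}(z^\gamma-z)=(1-\gamma)\gamma^{\gamma/(1-\gamma)},\qquad\theta=\frac{2}{2+(L-1)\psi}.$$
In this section the reduced sparsities are allowed to be zero.

\begin{theorem}
{\rm(a)} $\mathrm{NSP}(q,w,\bk)$ implies $\mathrm{NSP}(p,w',\bk')$, where
$$w_l'=w_l^\gamma k_l^{\gamma-1},\qquad k_l'=\lfloor\theta k_l\rfloor.$$

{\rm(b)} Let $K,K'$ be integers with $\theta K+1/2\leq K'\leq K$, and let $n_l\geq2LK$ for all $l$. Then some matrix satisfies $\mathrm{NSP}(q,\one,K\one)$ but fails $\mathrm{NSP}(p,w',K'\one)$ for every $w'$.
\end{theorem}

\head{Remark 8.} For $L=1$ we have $\theta=1$, and (a) is the monotonicity theorem of \cite{gn}. For problem (\ref{two}), it says that $\omega$ should be replaced by $\omega^{p/q}(k_2/k_1)^{1-p/q}$. The retained fraction $\theta$ is then $8/9$ when $p=q/2$, and it decreases to $2/3$ as $p/q\to0$. By (b), these fractions are exact up to one block.

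\head{Proof.} (a) Let $h\in\ker A$ be nonzero, and let $f_{l,1}\geq f_{l,2}\geq\cdots$ be its block norms in $G_l$, extended by zeros. Define a nonincreasing function $\varphi_l$ on $(0,\infty)$ by
$$\varphi_l=k_lw_lf_{l,i}^q\quad\text{on }\big((i-1)/k_l,\,i/k_l\big].$$
Over this interval, $\varphi_l$ has integral $w_lf_{l,i}^q$ and $\varphi_l^\gamma$ has integral $w_l'f_{l,i}^p$. Put
$$I_l=\int_0^1\varphi_l-\int_1^\infty\varphi_l,\qquad I_l'=\int_0^\theta\varphi_l^\gamma-\int_\theta^\infty\varphi_l^\gamma.$$
We know that $\sum_lI_l<0$. Since $k_l'/k_l\leq\theta$, it suffices to prove that $\sum_lI_l'<0$.

The hypothesis forces $\max_l\varphi_l(1)>0$, and we scale $h$ so that this maximum is $1$. Then
$$I_l'-I_l=\int_0^\theta(\varphi_l^\gamma-\varphi_l)-\int_\theta^1(\varphi_l^\gamma+\varphi_l)-\int_1^\infty(\varphi_l^\gamma-\varphi_l).$$
The last integrand is nonnegative because $\varphi_l\leq1$ on $(1,\infty)$. So $I_l'-I_l\leq\theta\psi$ for every $l$. In a level with $\varphi_l(1)=1$ we have $\varphi_l\geq1$ on $(0,1]$, and therefore $I_l'-I_l\leq-2(1-\theta)$. Summing gives
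$$\sum_lI_l'\leq\sum_lI_l+(L-1)\theta\psi-2(1-\theta)=\sum_lI_l<0.$$

(b) Let $z=\gamma^{1/(1-\gamma)}\in(0,1)$, so that $z^\gamma-z=\psi$. There is an integer $V$ with
$$2K+(L-1)K'z<V\leq2K'+(L-1)K'z^\gamma,$$
since this interval has length $2(K'/\theta-K)\geq1$. For $j=1,\dots,L$, let $h^{(j)}$ have $V$ blocks of norm $1$ in $G_j$ and $K'$ blocks of norm $z^{1/q}$ in every other level. As $V+(L-1)K'\leq2LK$, the supports can be taken disjoint. Let $\ker A$ be the span of these vectors.

For exponent $q$, unit weights and sparsities $K$, each $h^{(j)}$ satisfies
$$F(h^{(j)}_T)-F(h^{(j)}_{T^c})\leq2K-V+(L-1)K'z<0$$
for all admissible $T$. The strict inequality extends to the span as in Theorem 3(b).

For exponent $p$, weights $w'$ and sparsities $K'$, choose $j$ with the least $w_j'$. Let $T$ contain $K'$ nonzero blocks of $h^{(j)}$ from each level. Then
$$F(h^{(j)}_T)-F(h^{(j)}_{T^c})\geq w_j'\left[2K'-V+(L-1)K'z^\gamma\right]\geq0,$$
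so the property fails. \hfill$\square$

\section{Conclusion}
Once a support estimate is fixed, the smallest exponent need not be the safest. If at least half of the estimate is correct, the classical ordering of exponents survives. If less than a third is correct, the sharp RIP guarantee of order $2\bk$ is best at $p=2/3$, with an explicit weight. For a given matrix, the set of successful exponents can be very irregular, but lowering $p$ costs at most the fraction $1-\theta$ of the sparsity, up to rounding.

These are worst-case statements about global minimizers, so they do not conflict with the Gaussian experiments of \cite{zy}. Two questions remain. For $1/3\leq\alpha<1/2$, formula (\ref{lambda}) gives the threshold, but we have not determined its maximizers in $(p,\omega)$. We also do not know whether the extra block in Theorem 1(a) can always be removed.

\end{document}
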